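# Super-replication on illiquid markets: a short proof of the semistatic duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the pricing-hedging duality for semistatic super-replication in finite discrete time. The log-returns of the stock are bounded, the trading costs are convex in the trade and continuous in the path, and the claim and the statically traded options have continuous payoffs. Mixing fixed trade sizes with continuous weights makes the hedging problem linear. One separation then produces both the pricing measure and measures that bound its penalty. The proof needs no discretization of paths, no approximation of measurable strategies and no measurable selection.

2010 *Mathematics Subject Classification*: Primary 91G20; Secondary 46N10.

*Key words and phrases*: super-replication, illiquid market, semistatic trading.

## 1. Introduction

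Under convex trading costs, the super-replication price of a claim is a supremum of penalized expectations. Dolinsky and Soner [6] proved this for binomial markets. Bank, Dolinsky and Gökay [2] extended it to uncertain volatility by passing to the limit in multinomial models. Rygiel [12, Theorem 1.3] stated the version with static positions in options and followed the same route, through Kuhn–Tucker duality on finite trees and uniform bounds on the strategies.

The closest earlier work without discretization is by Cheridito, Kupper and Tangpi [5, Proposition 3.1]. Under a no-arbitrage condition, they obtain the semistatic formula in a more general market from a representation theorem for increasing convex functionals. Recently Bayraktar, Deng, Huang and Norgilas [3] treated quadratic costs and prescribed marginals by a minimax argument. In both papers the penalty of a measure first appears as the largest expected trading gain under that measure, and this second optimization problem must then be solved. Duality pairs measures with continuous functions, while the best trade depends on a conditional expectation that is only measurable. In [3], for example, this is handled by approximating measurable holdings with continuous ones.

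The aim of this note is to prove the theorem of [12] without that second problem. We describe a trade by continuous weights on finitely many fixed trade sizes, and we keep the condition that the weights add up to at most one as a separate constraint. Its Lagrange multiplier at time $n$ is a measure $\nu_n$. This one measure dominates the expected gains of all trade sizes, so its density dominates the Legendre–Fenchel transform of the cost. Thus we never have to find a good strategy for a given measure.

The formula is not new, and the ingredients of the proof have precedents. Separation from the positive continuous functions is standard in model-free finance; see [1]. Partitions of unity and the Lebesgue decomposition are familiar from the duality theory of convex integral functionals; see Bouchitté and Valadier [4], Rockafellar [9], and Pennanen and Perkkiö [8]. No result of that theory is used here. The easy inequality is proved as in [2, 6, 12], with a localization for unbounded strategies as in [7]. Our contribution is the use of the multipliers $\nu_n$ to bound the penalty directly.

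Section 2 contains the separation argument, and Section 3 deduces the theorem.

We now describe the market. Fix $N\ge1$, $s_0>0$ and $0\le\underline\sigma\le\overline\sigma<\infty$, and let
$$\Omega:=A^N,\qquad A:=\{x\in\mathbb R:\underline\sigma\le|x|\le\overline\sigma\}.$$
Write $X_1,\dots,X_N$ for the coordinates and $\mathcal F_n:=\sigma(X_1,\dots,X_n)$, with $\mathcal F_0$ trivial. There are three kinds of instruments:

- a savings account with zero interest;
- a stock with price $S_n:=s_0\exp(X_1+\dots+X_n)$;
- an arbitrary family of options with continuous payoffs $\varphi_i$, $i\in I$, which can be bought or sold at time $0$ at price $0$.

We regard functions of the price path as functions on $\Omega$. Continuity of the $\varphi_i$ is not listed in the statement in [12], but it is used in the proof there and cannot be dropped (Remark 3.1).

Trading stock worth $\beta$ at time $n$ costs $g_n(\omega,\beta)\in[0,\infty)$, where

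(i) $g_n(\omega,\cdot)$ is convex and $g_n(\omega,0)=0$ for each $\omega$;

(ii) $g_n(\cdot,\beta)$ is continuous and $\mathcal F_n$-measurable for each $\beta$.

We suppress $\omega$ and put
$$G_n(\alpha):=\sup_{b\in\mathbb R}\{b\alpha-g_n(b)\}=\sup_{b\in\mathbb Q}\{b\alpha-g_n(b)\}\in[0,\infty].\tag{1}$$
The two suprema agree because a finite convex function on $\mathbb R$ is continuous.

A *semistatic strategy* $\pi=(v,\gamma,\psi)$ consists of an initial capital $v\in\mathbb R$, a real-valued predictable process $\gamma_1,\dots,\gamma_N$ of stock holdings, and a finite linear combination $\psi$ of the $\varphi_i$. With $\gamma_0:=0$, its terminal wealth is
$$V_N^\pi:=v+\psi+\sum_{n=0}^{N-1}\big[\gamma_{n+1}(S_{n+1}-S_n)-g_n\big((\gamma_{n+1}-\gamma_n)S_n\big)\big].$$

DEFINITION 1.1. The *super-replication price* of a payoff $\Phi$ is
$$p(\Phi):=\inf\{v: V_N^\pi\ge\Phi\text{ on }\Omega\text{ for some }\pi=(v,\gamma,\psi)\}.$$

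DEFINITION 1.2. A Borel probability measure $\mathbb P$ on $\Omega$ is *admissible* if $\mathbb E_{\mathbb P}[\varphi_i]=0$ for all $i\in I$. The set of admissible measures is denoted by $\mathcal P$.

THEOREM 1.3. *In the market above, every continuous payoff $\Phi$ satisfies*
$$p(\Phi)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\bigg[\Phi-\sum_{n=0}^{N-1}G_n\bigg(\frac{\mathbb E_{\mathbb P}(S_N\,|\,\mathcal F_n)-S_n}{S_n}\bigg)\bigg],\tag{2}$$
*where $\sup\emptyset=-\infty$. If $p(\Phi)>-\infty$, the supremum is attained.*

No absence of arbitrage is assumed. Apart from basic properties of conditional expectation, the proof uses three textbook results.

- *Hahn–Banach* [11, Theorem 3.4(a)]. If $K$ and $O$ are disjoint nonempty convex subsets of a real normed space and $O$ is open, there are a continuous linear functional $L$ and $c\in\mathbb R$ with $L\le c$ on $K$ and $L>c$ on $O$.
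- *Riesz* [10, Theorems 2.14 and 6.19]. On a compact metric space, every positive linear functional on the continuous functions is given by a finite nonnegative Borel measure. A finite signed Borel measure is determined by its integrals of continuous functions.
- *Lebesgue–Radon–Nikodym* [10, Theorem 6.10]. If $\nu$ is a finite nonnegative measure and $\mathbb P$ is a probability on the same $\sigma$-field, there are a measurable $Z\ge0$ and a $\mathbb P$-null set $D$ such that $\nu(B)=\mathbb E_{\mathbb P}[1_BZ]+\nu(B\cap D)$ for all measurable $B$.

## 2. Mixed trades

Let $\beta_n:=(\gamma_{n+1}-\gamma_n)S_n$ be the amount traded at time $n$, and let $R_n:=S_N/S_n-1$. Summation by parts gives
$$V_N^\pi=v+\psi+\sum_{n=0}^{N-1}\big[\beta_nR_n-g_n(\beta_n)\big].\tag{3}$$
Every adapted sequence $(\beta_n)$ comes from a strategy, namely $\gamma_{n+1}=\sum_{m\le n}\beta_m/S_m$. A trade of fixed size $b\in\mathbb R$ at time $n$ earns
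$$h_{n,b}:=bR_n-g_n(b),$$
which is a continuous function on $\Omega$. Let $C_n^+$ denote the nonnegative, continuous, $\mathcal F_n$-measurable functions on $\Omega$.

THEOREM 2.1. *Let $\Phi$ be continuous and $p(\Phi)>-\infty$. Then there are $\mathbb P\in\mathcal P$ and finite nonnegative Borel measures $\nu_0,\dots,\nu_{N-1}$ on $\Omega$ such that*
$$\sum_{n=0}^{N-1}\nu_n(\Omega)\le\mathbb E_{\mathbb P}[\Phi]-p(\Phi),\tag{4}$$
$$\mathbb E_{\mathbb P}[w\,h_{n,b}]\le\int w\,d\nu_n\qquad\text{for all }n<N,\ b\in\mathbb R,\ w\in C_n^+.\tag{5}$$

*Proof.* The number $p:=p(\Phi)$ is finite, since $p\le\max\Phi$. Take a static position $\psi$ and weights $w_{n,b}\in C_n^+$ ($n<N$, $b\in\mathbb R$), all but finitely many equal to zero. Put
$$k_n:=1-\sum_bw_{n,b}\quad(n<N),\qquad k_N:=p-\Phi+\psi+\sum_{n,b}w_{n,b}h_{n,b}.$$
The vector $k=(k_0,\dots,k_N)$ depends affinely on $(\psi,w)$, so these vectors form a convex set $K\subset C(\Omega)^{N+1}$.

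Let $O$ be the open convex cone of vectors whose components are all strictly positive on $\Omega$. Suppose that $k\in K\cap O$. For $n<N$, since $k_n>0$, the $\mathcal F_n$-measurable trade $\beta_n:=\sum_b b\,w_{n,b}$ is a convex combination of the sizes $b$ and of $0$. By (i),
$$\beta_nR_n-g_n(\beta_n)\ge\sum_bw_{n,b}h_{n,b}.$$
By (3), these trades and $\psi$ super-replicate $\Phi$ from the capital $p-\min k_N<p$, which is impossible. Hence $K\cap O=\emptyset$.

Separate the two sets, so that $L\le c$ on $K$ and $L>c$ on $O$. As $O$ is a cone, $c\le0$ and $L\ge0$ on $O$. Thus $L$ is a nonzero positive functional and $L\le0$ on $K$. By the Riesz theorem, there are finite nonnegative measures $\nu_0,\dots,\nu_N$, not all zero, with
$$\sum_{n=0}^N\int k_n\,d\nu_n\le0\qquad\text{for all }k\in K.\tag{6}$$

We test (6) in three ways.

- With $\psi=0$ and all weights zero, it reads $\sum_{n<N}\nu_n(\Omega)\le\int(\Phi-p)\,d\nu_N$. So $\nu_N\ne0$, since otherwise all the measures would vanish. Rescale them so that $\mathbb P:=\nu_N$ is a probability. This gives (4).
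- With $\psi=t\varphi_i$ and all weights zero, letting $t\to\pm\infty$ gives $\mathbb E_{\mathbb P}[\varphi_i]=0$.
- With $\psi=0$ and the single weight $w_{n,b}=tw$, letting $t\to\infty$ gives (5). ∎

## 3. Proof of the main result

For a probability $\mathbb P$, write $\mathbb E=\mathbb E_{\mathbb P}$ and
$$M_n:=\mathbb E(S_N\,|\,\mathcal F_n),\qquad \alpha_n:=\frac{M_n-S_n}{S_n}=\mathbb E(R_n\,|\,\mathcal F_n).$$
These variables are bounded. By (1), $G_n(\alpha_n)$ is nonnegative and $\mathcal F_n$-measurable, so the expectation in (2) is well defined in $[-\infty,\infty)$.

*The inequality $\ge$ in (2).* Let $(v,\gamma,\psi)$ super-replicate $\Phi$ and let $\mathbb P\in\mathcal P$. We may assume that every $G_n(\alpha_n)$ is integrable, since otherwise $\mathbb P$ contributes $-\infty$. By (3) and the inequality $\beta_n\alpha_n-g_n(\beta_n)\le G_n(\alpha_n)$,
$$\xi:=\Phi-v-\psi-\sum_{n<N}G_n(\alpha_n)\le\sum_{n<N}\beta_n(R_n-\alpha_n)=\sum_{n<N}(\gamma_{n+1}-\gamma_n)(M_N-M_n)=Y_N,$$
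where $Y_n:=\sum_{m<n}\gamma_{m+1}(M_{m+1}-M_m)$.

The variable $\xi$ is integrable. Suppose that $\mathbb E(\xi\,|\,\mathcal F_{n+1})\le Y_{n+1}$ a.s., as is true for $n+1=N$. On each $\mathcal F_n$-measurable set $\{|Y_n|+|\gamma_{n+1}|\le j\}$, the variable $Y_{n+1}$ is bounded and has conditional mean $Y_n$. These sets cover $\Omega$, so $\mathbb E(\xi\,|\,\mathcal F_n)\le Y_n$ a.s. By backward induction, $\mathbb E\xi\le Y_0=0$. Since $\mathbb E\psi=0$,
$$v\ge\mathbb E\Big[\Phi-\sum_{n<N}G_n(\alpha_n)\Big].$$
This proves the inequality. It also proves (2) when $p(\Phi)=-\infty$.

*The inequality $\le$ in (2).* Let $p(\Phi)>-\infty$, take $\mathbb P$ and $\nu_n$ from Theorem 2.1, and fix $n<N$. Conditioning on $\mathcal F_n$ in (5) gives
$$\mathbb E\big[w\,(b\alpha_n-g_n(b))\big]\le\int w\,d\nu_n\qquad(w\in C_n^+).$$
Under the projection on the first $n$ coordinates, $\mathcal F_n$ is the Borel $\sigma$-field of the compact space $A^n$ (a point if $n=0$), and $C_n^+$ consists of all nonnegative continuous functions on that space. By the Riesz theorem, the last display is therefore an inequality between measures:
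$$\mathbb E\big[1_B\,(b\alpha_n-g_n(b))\big]\le\nu_n(B)\qquad(B\in\mathcal F_n).\tag{7}$$

Apply the Lebesgue–Radon–Nikodym theorem to $\nu_n$ and $\mathbb P$ on $\mathcal F_n$, obtaining $Z_n$ and $D_n$. For $B$ disjoint from the null set $D_n$, the right side of (7) equals $\mathbb E[1_BZ_n]$. Hence $b\alpha_n-g_n(b)\le Z_n$ a.s. for each $b$. Taking the supremum over rational $b$, we get $G_n(\alpha_n)\le Z_n$ a.s. By (4),
$$\sum_{n<N}\mathbb E\,G_n(\alpha_n)\le\sum_{n<N}\mathbb EZ_n\le\sum_{n<N}\nu_n(\Omega)\le\mathbb E\Phi-p(\Phi).$$
So (2) holds and $\mathbb P$ attains the supremum. ∎

The following two remarks are not needed for the proof. In both, $N=1$, $\underline\sigma=0$, $\overline\sigma=1$, the cost function is arbitrary, and there is a single option $\varphi$.

REMARK 3.1. Formula (2) can fail for a discontinuous option. Let $\varphi=|X_1|(1-|X_1|)$ for $X_1\ne0$ and $\varphi=1$ for $X_1=0$, and let $\Phi=1-|X_1|$. Admissible measures are carried by $\{-1,1\}$, so the right side of (2) is at most $0$. Letting $X_1\to0$ through nonzero values in the super-replication inequality shows that $p(\Phi)\ge1$.

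REMARK 3.2. In the presence of options, the multinomial prices need not converge to $p(\Phi)$. Let $\varphi=(|X_1|-a)^2$ with $a\in(0,1)$ irrational. The grids used in [12] are finite sets of rational points. On each of them $\varphi$ has a positive minimum, so every multinomial price equals $-\infty$. On the other hand, the martingale measure on $\{-a,a\}$ is admissible and has zero penalty, so $p(\Phi)\ge0$ whenever $\Phi\ge0$. Thus the approximation in [12, Lemma 3.1] requires a further hypothesis. Theorem 1.3 itself does not, as the proof above shows.
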